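# Efficient Estimation of a Principal Varying Coefficient Model with Many Covariates and Weak Principal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** In the principal varying coefficient model (PVCM) of Jiang, Wang, Xia and Jiang (2013), $p$ coefficient functions are affine combinations of $d$ principal functions with variances $\lambda_1>\dots>\lambda_d$. Their normal limit theorem keeps $p$ and the $\lambda_k$ fixed. We let both change with $n$. We assume that $d$ is fixed and known, the $\lambda_k$ are separated in ratio, the coefficients lie in a known ball of smoothness $s>1$, and the errors have bounded conditional fourth moments. Given the index, the covariates are sub-Gaussian and well conditioned, with an otherwise arbitrary unknown law. We construct an estimator whose linear combinations are asymptotically normal when
$$\lambda_d\gg p/n+n^{-2s/(2s+1)}\quad\text{and, if } d\ge2,\quad \lambda_{d-1}\gg n^{-(4s-1)/(4s+1)}.$$
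For fixed eigenvalues this means $p=o(n)$, without sparsity. Under constant error variance, the asymptotic variance does not exceed the information bound of the normal-error model. Conversely, in a Gaussian design with $p>d$ and $n\lambda_d\to\infty$, no estimator attains that bound uniformly if either condition fails.

KEY WORDS: diverging dimension; information bound; nuclear norm; principal function; sample splitting; varying coefficient model.

## 1. INTRODUCTION

Consider a response $Y$, a vector $X$ of $p$ covariates and a scalar index $U$. A varying coefficient model takes $Y=X^\top\beta_0(U)+\varepsilon$ with $p$ unknown functions. Jiang, Wang, Xia and Jiang (2013), henceforth JWXJ, reduced this number to $d$ through the PVCM
$$Y=X^\top\{\theta_0+B_0\gamma_0(U)\}+\varepsilon . \tag{1.1}$$
Here $\theta_0=E\beta_0(U)$, and the loadings $B_0=(b_1,\dots,b_d)$ are the eigenvectors of $\mathrm{cov}\{\beta_0(U)\}$ for its nonzero eigenvalues $\lambda_1>\dots>\lambda_d$. Their main result, Theorem 2, states root-$n$ normality of a profile estimator of $(\theta_0,B_0)$. It concerns one fixed distribution, with twice differentiable coefficients and with $W(u)=E(XX^\top\mid U=u)$ Lipschitz.

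Two features of applications are outside that theorem. First, the model is most useful for large $p$. Second, principal functions differ greatly in strength: for the Boston housing data, JWXJ report leading eigenvalues of about 25.86, 0.57 and 0.14.

Other work covers parts of this ground. Klopp and Pensky (2013) bounded the error of a nuclear-norm estimator when $X$ is independent of $U$. Zhao et al. (2019) obtained error bounds and a local oracle property for spline estimators of a high-dimensional PVCM. For semi-varying models, where the varying directions are known, Lam and Fan (2008) proved normality when $p^5/n\to0$. We know of no published result that determines when the loadings in (1.1) admit efficient inference.

For coefficients of smoothness $s>1$, we show that the relevant conditions are
$$\lambda_d/\rho_n^2\to\infty,\qquad \rho_n^2=p/n+n^{-2s/(2s+1)}, \tag{1.2}$$
$$\lambda_{d-1}\,n^{(4s-1)/(4s+1)}\to\infty\qquad(\text{void if } d=1). \tag{1.3}$$
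They are sufficient under conditions (C.1)–(C.4) of the Appendix, and necessary in the Gaussian design of Section 4. The eigenvalues may have different orders of magnitude, and neither $W$ nor the density of $U$ need be continuous. Our tail conditions are stronger than those stated by JWXJ.

Section 2 sets up the model and its information bound. Section 3 gives the estimator and its limit law. Section 4 treats necessity, and Section 5 concludes. Assumptions and proofs are collected in the Appendix.

## 2. MODEL REPRESENTATION AND INFORMATION BOUND

We observe $n$ independent copies of $(Y,X,U)$ from (1.1), with $U\in[0,1]$. Their law may depend on $n$, while $d$ is fixed and known. With $\gamma_0=(g_1,\dots,g_d)^\top$, we use the identification of JWXJ,
$$E\gamma_0(U)=0,\qquad \mathrm{cov}\{\gamma_0(U)\}=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad B_0^\top B_0=I_d .$$
Each $b_k$ is identified up to sign, so an estimator is always given the sign for which $\hat b_k^\top b_k\ge0$. Put $\nu_k=\lambda_k^{1/2}$ and $\lambda=\lambda_d$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2[0,1]$ norm of a function or the operator norm of a linear map.

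For $j=1,2,4,\dots$, let $\mathcal S_j$ consist of the functions that are polynomials of degree less than $\lceil s\rceil$ on each of $j$ equal cells. Let $S_j$ be the coordinatewise $L^2[0,1]$ projection onto $\mathcal S_j$, and define
$$\mathcal B=\{\beta:[0,1]\to\mathbb R^p:\ \|\beta\|\le L,\ \ \|\beta-S_j\beta\|\le Lj^{-s}\text{ for all }j\}.$$
This convex set contains a Sobolev ball of order $s$. The coefficients considered by JWXJ are covered by $s=2$.

For nonrandom $a_0,\dots,a_d\in\mathbb R^p$ with $\sum_k|a_k|^2\le1$, our target is $a_0^\top\theta_0+\sum_k\nu_ka_k^\top b_k$. The $\nu_k$ serve only as scaling constants. Define
$$R_k=\lambda_k^{-1}(I-B_0B_0^\top)+\sum_{l\ne k}\frac{b_lb_l^\top}{\lambda_k-\lambda_l},\qquad q_k=\nu_ka_k^\top R_kB_0\gamma_0,$$
$$\ell=a_0+\sum_{k=1}^d(\nu_kg_kR_ka_k+q_kb_k),\qquad \chi=a_0^\top B_0\gamma_0+\sum_{k=1}^dg_kq_k . \tag{2.1}$$
The first-order changes of $\beta_0$ within the model have closed span
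$$\mathcal T=\{\mu+\Delta\gamma_0+B_0h:\ B_0^\top\mu=0,\ B_0^\top\Delta=0,\ h\in L^2([0,1];\mathbb R^d)\}.$$

With $N(0,\sigma^2)$ errors, a change $\xi\in\mathcal T$ has score $X^\top\xi(U)\varepsilon/\sigma^2$. This is orthogonal to every score $S$ for the law of $(X,U)$. A change $d\Sigma$ in $\mathrm{cov}\{\beta_0(U)\}$ changes $b_k$ by $R_k\,d\Sigma\,b_k$, so the derivative of the target is $E(\ell^\top\xi)+E(\chi S)$. The information bound (van der Vaart, 1998, Chapter 25) is therefore
$$V_{\rm eff}=\sigma^2\sup_{\xi\in\mathcal T}\frac{\{E(\ell^\top\xi)\}^2}{E(\xi^\top W\xi)}+E\chi^2 . \tag{2.2}$$

Related questions have been studied in other low-rank models. Xia (2019) treats singular subspaces in matrix regression with a standard Gaussian design. Choudhury, Das and Chatterjee (2026) derive limit laws for nuclear-norm regression in fixed dimension. Closest in spirit, Koltchinskii, Löffler and Nickl (2020) efficiently estimate linear functionals of Gaussian principal components when the effective rank is $o(n)$. In (1.1), each vector $\beta_0(U_i)$ is seen only through one noisy inner product, and the design depends on $U_i$ in an unknown way.

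## 3. ITERATED LEAST-SQUARES ESTIMATION OF PVCM

Take $n=3m$ and split the data into folds 0, 1 and 2. On a given fold, $\mathbb P_m$ denotes the average and $[\xi]$ the vector with entries $X_i^\top\xi(U_i)$. Put $\langle y,y'\rangle_m=m^{-1}y^\top y'$, with norm $\|\cdot\|_m$. Choose powers of two
$$J_0\asymp n^{1/(2s+1)},\qquad J_1\asymp n^{2/(4s+1)},\qquad K=2^{T-1}\in(\sqrt n/2,\sqrt n\,].$$

On fold 0, compute the initial estimator
$$\tilde\beta\in\arg\min_{\beta\in\mathcal B\cap\mathcal S_{J_0}^p}\ \|Y-[\beta]\|_m^2+C_0\rho_n\|\beta\|_* . \tag{3.1}$$
Here $\|\beta\|_*$ is the nuclear norm of the coefficient matrix of $\beta$ in an orthonormal basis. The constant $C_0$ is sufficiently large, depending only on $d$ and the constants in (C.1)–(C.4). This is a constrained version of the estimator of Klopp and Pensky (2013). Its analysis follows the scheme of that paper and of Negahban and Wainwright (2012), but must avoid logarithmic factors.

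**Theorem 1.** *Under (C.1)–(C.4), $\|\tilde\beta-\beta_0\|=O_p(\rho_n)$.*

Let $\tilde\theta=\int\tilde\beta$. Let $\tilde B$ contain the $d$ leading eigenvectors of $\int(\tilde\beta-\tilde\theta)(\tilde\beta-\tilde\theta)^\top$, and put $\tilde\gamma=\tilde B^\top(\tilde\beta-\tilde\theta)$. Corrections to this fit range over
$$\mathcal H=\{x=(\mu,\Delta,h)\in\mathbb R^p\times\mathbb R^{p\times d}\times\mathcal S_K^d:\ \tilde B^\top\mu=0,\ \tilde B^\top\Delta=0\}.$$
With $Dx=\mu+\Delta\tilde\gamma+\tilde Bh$, the corrected coefficient function is
$$\tilde\theta+\mu+(\tilde B+\Delta)(\tilde\gamma+h)=\tilde\theta+\tilde B\tilde\gamma+Dx+\Delta h . \tag{3.2}$$

Since $\rho_n$ may tend to zero arbitrarily slowly, the product $\Delta h$ cannot be ignored. We remove it by iteration. On folds 1 and 2 separately, let $\mathcal Ly=\arg\min_{x\in\mathcal H}\|y-[Dx]\|_m$. Start from $x_0=0$ and set
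$$x_{t+1}=\mathcal L\big(Y-[\tilde\theta+\tilde B\tilde\gamma]-[\Delta_tS_{j_t}h_t]\big),\qquad t=0,\dots,T-1, \tag{3.3}$$
where $j_t=2^t$ if $p>K$, and $j_t=K$ otherwise. Smoothing less at each step is an idea from the Nash–Moser method (Moser, 1961). Here it stabilizes the iteration when a cell holds fewer than $p$ observations.

For fold $i=1,2$, put $\hat B^{(i)}=\tilde B+\Delta_T$ and $\hat\gamma^{(i)}=\tilde\gamma+h_T$, and let $\hat\beta^{(i)}$ be (3.2) at $x_T$. Let $\mathbb P$ and $\widehat{\rm cov}$ be the empirical mean and covariance over the $U_i$ of both folds. Let $\Pi$ be the least-squares projection onto $\mathcal S_{J_1}$ under $\mathbb P$. With $\mathrm{sym}(A)=(A+A^\top)/2$, define
$$\hat G=\mathrm{sym}(\hat B^{(1)\top}\hat B^{(2)}),\qquad \hat\Gamma=\mathrm{sym}\{\widehat{\rm cov}(\Pi\hat\gamma^{(1)},\Pi\hat\gamma^{(2)})\}.$$
Multiplying estimates from different folds removes the bias caused by squaring. This device follows Koltchinskii and Lounici (2016), and the order of $J_1$ is the one for quadratic functionals (Bickel and Ritov, 1988).

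Let $\hat v_k$ be the eigenvector of $\hat\Gamma\hat G$ for its $k$th largest eigenvalue, scaled so that $\hat v_k^\top\hat G\hat v_k=1$. Set
$$\hat\theta=\tfrac12\mathbb P(\hat\beta^{(1)}+\hat\beta^{(2)}),\qquad \hat b_k=\tfrac12(\hat B^{(1)}+\hat B^{(2)})\hat v_k . \tag{3.4}$$
Finally, in the manner of Schick (1986), let each fold serve once as fold 0 and average the three versions of (3.4) after matching signs. These operations are well defined with probability tending to one. They use three convex programs and $O(\log n)$ linear least-squares fits, and require neither $W$ nor the $\lambda_k$.

Let $\mathcal T_K$ be the subspace of $\mathcal T$ with $h\in\mathcal S_K^d$. Define $\zeta\in\mathcal T_K$ by
$$E(\zeta^\top W\xi)=E(\ell^\top\xi)\qquad\text{for all }\xi\in\mathcal T_K .$$

**Theorem 2.** *Assume (C.1)–(C.4), (1.2) and (1.3). For any nonrandom $a_0,\dots,a_d$, possibly depending on $n$, with $\sum_k|a_k|^2\le1$,*
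$$\sqrt n\Big\{a_0^\top(\hat\theta-\theta_0)+\sum_{k=1}^d\nu_ka_k^\top(\hat b_k-b_k)\Big\}=\frac1{\sqrt n}\sum_{i=1}^n\{X_i^\top\zeta(U_i)\varepsilon_i+\chi(U_i)\}+o_p(1). \tag{3.5}$$
*Let $V=E\{(X^\top\zeta)^2\varepsilon^2\}+E\chi^2$. If $\liminf V>0$, the left side divided by $V^{1/2}$ converges in distribution to $N(0,1)$. If $E(\varepsilon^2\mid X,U)=\sigma^2$ is constant, then $V\le V_{\rm eff}$, and $V-V_{\rm eff}\to0$ when the law is fixed or $W\equiv I$.*

For a unit vector $a$, the condition $\liminf V>0$ always holds for the target $a^\top\theta_0$. It holds for $\nu_ka^\top b_k$ when $\sum_{l\le k}(a^\top b_l)^2$ stays away from one.

If $W\equiv I$ and $\sigma^2=1$, the bound for $\nu_ka^\top b_k$ is $E|\ell|^2+E\chi^2=\lambda_kv_k(a)$, where
$$v_k(a)=\frac{|(I-B_0B_0^\top)a|^2}{\lambda_k}+\sum_{l\ne k}\frac{(a^\top b_l)^2(\lambda_k+\lambda_l)}{(\lambda_k-\lambda_l)^2}+E\Big\{g_k\sum_{l\ne k}\frac{(a^\top b_l)g_l}{\lambda_k-\lambda_l}\Big\}^2 . \tag{3.6}$$
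In this design, the covariance in Theorem 2 of JWXJ gives only the first term. The other two come from rotations within the span of $B_0$, which leave their profile criterion unchanged. These terms are needed for inference on individual $b_k$ when $d\ge2$, even for fixed $p$.

To estimate $V$, fix one assignment of the folds. Let $\check b_k,\check\lambda_k,\check g_k$ be the sample principal directions, variances and centered scores of $\tilde\beta(U_i)$ on fold 1, with signs matched to $\hat b_k$. Substituting them in (2.1) gives $\check\ell$ and $\check\chi$. On fold 1, let $\check\zeta\in D\mathcal H$ solve $\langle[\check\zeta],[Dx]\rangle_m=\mathbb P_m(\check\ell^\top Dx)$ for all $x\in\mathcal H$. Let $\hat V$ be the fold 2 average of $(X^\top\check\zeta)^2(Y-X^\top\tilde\beta)^2$ plus the fold 1 average of $\check\chi^2$.

**Corollary 1.** *Under the assumptions of Theorem 2, $\hat V-V\to0$ and $\check\lambda_k/\lambda_k\to1$ in probability. In particular, for the target $\nu_ka^\top b_k$ with $\liminf V>0$,*
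$$(n\check\lambda_k/\hat V)^{1/2}a^\top(\hat b_k-b_k)\overset{D}{\to}N(0,1).$$

## 4. NECESSITY OF THE EIGENVALUE CONDITIONS

Fix sequences $p>d$ and $\lambda_1^*,\dots,\lambda_d^*$ such that $\lambda_k^*\ge2\lambda_{k+1}^*$, $n\lambda_d^*\to\infty$ and $\lambda_1^*\le c_0$. Here $c_0=c_0(s,L,d)>0$ is a small constant that leaves room inside $\mathcal B$.

Let $\mathcal G_{n,k}$ be the set of laws (1.1) such that:

- $X\sim N(0,I_p)$, $U\sim U[0,1]$ and $\varepsilon\sim N(0,1)$ are independent;
- $\beta_0\in\mathcal B$ and $|\lambda_l/\lambda_l^*-1|\le1/10$ for all $l$;
- the first coordinates $b_{l1}$ of the loadings satisfy $b_{k1}^2\ge1/4$ and $\sum_{l\le k}b_{l1}^2\le3/4$.

Write $\mathbf e_1,\dots,\mathbf e_p$ for the coordinate vectors. Call a statistic $T_n$ *efficient for the $k$th loading* if
$$\{n/v_k(\mathbf e_1)\}^{1/2}(T_n-|b_{k1}|)\overset{D}{\to}N(0,1)$$
along every sequence of laws in $\mathcal G_{n,k}$.

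**Theorem 3.** *In this setting, efficient statistics exist for all $k=1,\dots,d$ if and only if the $\lambda_k^*$ satisfy (1.2) and (1.3).*

Necessity holds even for statistics that use the design law and the $\lambda_k^*$. The proof shows where each threshold comes from. The term $p/n$ is the cost of normalizing a long loading vector. The term $n^{-2s/(2s+1)}$ is the cost of learning its principal function. Condition (1.3) is the cost of making two principal functions uncorrelated.

## 5. CONCLUSION

Under (C.1)–(C.4), the linear part and the loadings of a PVCM admit normal inference whenever (1.2) and (1.3) hold. For efficient inference in a Gaussian design, these conditions cannot be weakened. The estimator takes $d$, $s$, $L$ and $C_0$ as given, and we have not studied their selection or its finite-sample behavior. Under heteroscedasticity the intervals remain valid, but no efficiency is claimed.

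## APPENDIX: TECHNICAL DETAILS

The constants in the following conditions do not depend on $n$.

(C.1) (*The Index Variable*). $U$ has a density on $[0,1]$ between two positive constants.

(C.2) (*The Covariates*). Almost surely $W(U)\succeq cI$, and $E[\exp\{(v^\top X)^2/C\}\mid U]\le2$ for every unit vector $v$.

(C.3) (*The Errors*). Almost surely $E(\varepsilon\mid X,U)=0$, $E(\varepsilon^2\mid X,U)\ge c$ and $E(\varepsilon^4\mid X,U)\le C$.

(C.4) (*The Coefficients*). $\beta_0\in\mathcal B$ with $s>1$, and $\lambda_k\ge(1+c)\lambda_{k+1}$ for $k<d$.

Below, $c$ and $C$ are generic positive constants, and "with high probability" means with probability tending to one. In expectations of functions of $(X,U)$, estimated quantities are held fixed. Suprema over $u$ are essential suprema. Standard net and Bernstein bounds are used as in Vershynin (2018).

The vector $\phi$ of orthonormal piecewise Legendre polynomials in $\mathcal S_j$ satisfies $|\phi|^2\le Cj$. Hence $\sup_I|h|^2\le Cj\int_I|h|^2$ on each cell $I$, for $h$ with coordinates in $\mathcal S_j$. If $\|\xi-S_j\xi\|\le2Lj^{-s}$ for all $j$, telescoping gives
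$$\sup|\xi|\le C(j^{1/2}\|\xi\|+j^{1/2-s})\qquad\text{for all }j. \tag{A.1}$$
Thus $\beta_0,\tilde\beta,\gamma_0,\tilde\gamma$ are uniformly bounded. By (C.4), $\|\ell\|+\|\chi\|\le C$ and $\sup(|\ell|+|\chi|)\le C\lambda^{-1/2}$.

**Proof of Theorem 1.** Let $\phi$ be the basis of $\mathcal S_{J_0}$ and $\Xi=\mathbb P_m(\varepsilon X\phi^\top)$. Let $\Xi'$ be the same average with independent random signs inserted.

By (C.3), the randomized conditional probability transform of $|\varepsilon_i|$ gives a uniform variable $V_i$, independent of $(X_i,U_i)$, with $|\varepsilon_i|\le M_i:=(C/V_i)^{1/4}$. Condition on all $(U_i,V_i)$. For unit vectors $v,w$, the variable $v^\top\Xi'w$ is then sub-Gaussian with variance proxy $CZ/n$, where $Z=J_0\max_I\mathbb P_m\{M^21_I(U)\}$. A net argument gives
$$\|\Xi'\|^2\le CZ(p+J_0+x)/n$$
with conditional probability at least $1-e^{-x}$.

For independent centered variables, $E|\sum\xi_i|^{3/2}\le2\sum E|\xi_i|^{3/2}$ (von Bahr and Esseen, 1965). Since $EM^3<\infty$ and $s>1$, this gives $E(Z-C)_+^{3/2}\le CJ_0(J_0/n)^{1/2}\to0$. So $\|\Xi'\|\le C\rho_n$ both in mean and with high probability. The same holds with each $\varepsilon_i$ replaced by 1.

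As $\mathrm{var}(v^\top\Xi w)\le C/n=o(\rho_n^2)$, symmetrization gives $\Pr(\|\Xi\|>4C\rho_n)\le4\Pr(\|\Xi'\|>C\rho_n)$ for large $n$ (van der Vaart and Wellner, 1996, Lemma 2.3.7). Thus $\|\Xi\|\le\omega/4$ with high probability, where $\omega=C_0\rho_n$.

Put $\beta^\circ=S_{J_0}\beta_0$, $\xi=\tilde\beta-\beta^\circ$ and $R=\|[\beta^\circ-\beta_0]\|_m^2=O_p(\omega^2)$. The function $\beta^\circ$ is feasible in (3.1) and has rank at most $d+1$. Write $\xi=\xi'+\xi''$, where $\xi''$ is the projection of $\xi$ off the row and column spaces of $\beta^\circ$. Then $\|\beta^\circ+\xi''\|_*=\|\beta^\circ\|_*+\|\xi''\|_*$ and $\|\xi'\|_*\le C\|\xi\|$. Hence $\|\beta^\circ\|_*-\|\tilde\beta\|_*\le C\|\xi\|-\|\xi\|_*$. Comparing objective values yields
$$\|[\xi]\|_m^2+\omega\|\xi\|_*\le4R+C\omega\|\xi\|.$$
If $R\le N\omega^2$ and $\|\xi\|\ge N\omega$, it follows that $\|\xi\|_*\le C\|\xi\|$ and $\|[\xi]\|_m^2\le C\omega\|\xi\|$.

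Let $F(z)=\min(z^2,A^2)$. Since $z^2-F(z)\le z^4/A^2$ and $\xi$ is bounded, (C.2) gives $EF(X^\top\xi)\ge c\|\xi\|^2$ for a large constant $A$. Symmetrization and the contraction inequality give
$$E\sup_{\|\xi\|_*\le Ct}|(\mathbb P_m-E)F(X^\top\xi)|\le Ct\omega .$$
If our $\xi$ satisfies $t\le\|\xi\|\le2t$ with $t=2^iN\omega$ and $N$ large, this supremum is at least $ct^2/2$. That event has probability at most $C2^{-i}/N$. Sum over $i\ge0$ and let $N\to\infty$. Then $\|\xi\|=O_p(\omega)$, and $\|\beta^\circ-\beta_0\|\le C\rho_n$ completes the proof. □

From now until the proof of Theorem 3, assume (1.2). Put $\kappa=(\rho_n\nu_d)^{1/2}$ and $\eta=\kappa/\nu_d$, so that $\rho_n=o(\kappa)$ and $\eta\to0$. We condition on fold 0, on the high-probability event $\|\tilde\beta-\beta_0\|\le\kappa$. Equip $\mathcal H$ with the norm $\|x\|=\|Dx\|$, under which its three components are orthogonal.

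Weyl's inequality gives $\int\tilde\gamma\tilde\gamma^\top\succeq c\lambda I$. The Eckart–Young theorem gives $\|(I-\tilde B\tilde B^\top)(\beta_0-\tilde\theta)\|\le2\kappa$, and hence $|(I-\tilde B\tilde B^\top)B_0|\le C\eta$. So the singular values of $\Omega=\tilde B^\top B_0$ tend to one. Define
$$B^*=B_0\Omega^{-1}=\tilde B+\Delta^*,\qquad \gamma^*=\tilde B^\top(\beta_0-\tilde\theta)=\tilde\gamma+h^*,\qquad \mu^*=(I-B^*\tilde B^\top)(\theta_0-\tilde\theta).$$
Then $\beta_0=\tilde\theta+\mu^*+B^*\gamma^*$, and $x^*=(\mu^*,\Delta^*,S_Kh^*)$ belongs to $\mathcal H$. Since $h^*=\tilde B^\top(\beta_0-\tilde\beta)$ and $\|\mu^*+\Delta^*\gamma^*\|\le2\kappa$,
$$\|h^*\|+\|x^*\|\le C\kappa,\quad \|h^*-S_jh^*\|\le2Lj^{-s},\quad |\Delta^*|\le C\eta,\quad |\Delta|\le C\lambda^{-1/2}\|x\|\ \ (x\in\mathcal H). \tag{A.2}$$
Put $\tau_j=(1+pj/n)^{1/2}$.

**Lemma 1.** *On folds 1 and 2, the following hold with high probability, for all $j\le K$.*

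*(a) $\|[Dx]\|_m^2=\{1+o(1)\}E(X^\top Dx)^2$ uniformly on $\mathcal H$. In particular, $\|\mathcal Ly\|\le C\|y\|_m$.*

*(b) $\|\sum_{U_i\in I}X_iX_i^\top\|\le C(n/j+p)$ for every cell $I$ of $\mathcal S_j$.*

*(c) For all $\Delta$ and all $h\in\mathcal S_j^d$, $\|[\Delta h]\|_m\le C\tau_j|\Delta|\|h\|$ and $\|[\Delta S_jh^*]\|_m\le C\kappa|\Delta|$.*

*(d) For all $h\in\mathcal S_K^d$, $\|[\Delta^*h]\|_m\le C\eta\|h\|$ and $\mathbb P_m|h|^2\le C\|h\|^2$.*

*(e) $\|[B^*(h^*-S_Kh^*)]\|_m\le K^{-s}\log n$.*

**Proof.** (a) Let $\psi$ stack $1$ and $(\int\tilde\gamma\tilde\gamma^\top)^{-1/2}\tilde\gamma$. Then $E|\psi|^2\le C$ and $|\psi|^2\le C/\lambda$. With $\phi$ the basis of $\mathcal S_K$, put $Z=\psi\otimes X$ and $N=\phi\otimes\tilde B^\top X$. It suffices to show that the empirical second moment matrix of $(Z,N)$ is consistent in operator norm.

For a unit vector $v$, $E(v^\top Z)^{2k}\le k!\,C^k\lambda^{1-k}$. Bernstein's inequality bounds the probability that $\mathbb P_m(v^\top Z)^2$ deviates by $t\le1$ by $2e^{-cn\lambda t^2}$. Since $p=o(n\lambda)$, a net argument handles the $ZZ^\top$ block. The $NN^\top$ block is block diagonal with blocks of fixed size. Its entries obey the same bound with $K$ in place of $1/\lambda$, so a union bound handles it.

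For the cross block, put $A_i=Z_iN_i^\top-E(ZN^\top)$, so that $\|\mathbb P_mA\|^2=\|m^{-2}\sum_{i,i'}A_i^\top A_{i'}\|$. The terms with $i=i'$ contribute at most
$$2m^{-1}\max_i|Z_i|^2\,\|\mathbb P_mNN^\top\|+C/m=O_p\{(p+\log n)/(n\lambda)\}=o_p(1).$$
Also $E(AA^\top)\preceq E(|N|^2ZZ^\top)\preceq CKI$. The terms with $i\ne i'$ therefore have expected squared Frobenius norm at most $2m^{-2}\mathrm{tr}\{(EAA^\top)^2\}\le CpK^2/n^2\to0$.

(b), (d) For a unit vector $v$, $E\exp\{1_I(U)(v^\top X)^2/C\}\le e^{C/j}$. Hence $\sum_{U_i\in I}(v^\top X_i)^2\le C(n/j+x)$ with probability at least $1-e^{-x}$. A net and a union bound over at most $2K$ cells give (b). The same bound, applied without a net to the normalized columns of $\Delta^*$ and to the cell counts, gives (d).

(c) The first inequality follows from (b) by summing over cells. For the second, let $j'$ be the largest power of two not exceeding $\min(j,n/p)$. Expand $S_jh^*=S_{j'}h^*+\sum_{j'\le i<j}(S_{2i}-S_i)h^*$, with $i$ running over powers of two. The first inequality gives the bound $C|\Delta|\{\kappa+(p/n)^{1/2}\sum_ii^{1/2-s}\}\le C\kappa|\Delta|$.

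(e) This is Markov's inequality. □

The next lemma is the main step. It shows that (3.3) behaves like a linear estimator under every linear map of bounded Hilbert–Schmidt norm.

**Lemma 2.** *Consider fold 1 or 2, and let $\mathcal F$ be generated by all the data except the responses of that fold. Let $M$ be an $\mathcal F$-measurable linear map from $\mathcal H$ to a Euclidean space, with Hilbert–Schmidt norm at most one. Then*
$$|M\mathcal L\varepsilon|=O_p(n^{-1/2}),\qquad |M(x_T-x^*-\mathcal L\varepsilon)|=o_p(n^{-1/2}).$$

**Proof.** Work on the event of Lemma 1, which belongs to $\mathcal F$. For a unit vector $a\in\mathcal H$, we have $\langle a,\mathcal Ly\rangle=\langle v,y\rangle_m$ for some $v$ with $\|v\|_m\le C$. Hence
$$\mathrm{cov}(\mathcal L\varepsilon\mid\mathcal F)\preceq(C/n)I, \tag{A.3}$$
which gives the first claim.

Denote the last two components of $z\in\mathcal H$ by $(\delta,e)$. By (3.2) and (3.3), $z_t=x_t-x^*$ satisfies
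$$z_{t+1}=\mathcal L\varepsilon+r_t-A_tz_t-Q_t(z_t,z_t),$$
where
$$r_t=\mathcal L[B^*(h^*-S_Kh^*)+\Delta^*(S_K-S_{j_t})h^*],$$
$$A_tz=\mathcal L[\delta S_{j_t}h^*+\Delta^*S_{j_t}e],\qquad Q_t(z,z')=\mathcal L[\delta S_{j_t}e'].$$
Put $\kappa_t=\min(\kappa,2^{-st})$ if $p>K$, and $\kappa_t=2^{-st}\kappa$ otherwise. By Lemma 1 and (A.2),
$$\|r_t\|\le K^{-s}\log n+C\eta\kappa_t,\quad\|A_t\|\le C\eta,\quad\|Q_t(z,z')\|\le C\tau_{j_t}\lambda^{-1/2}\|z\|\|z'\|.$$

*Step 1: the iteration without noise.* Define the $\mathcal F$-measurable sequence $y_0=-x^*$, $y_{t+1}=r_t-A_ty_t-Q_t(y_t,y_t)$. Let $\alpha_t=C_1\kappa_t+2K^{-s}\log n$, with $C_1$ chosen so that $\|y_0\|\le\alpha_0$.

We have $\tau_{j_t}\alpha_t\le C\kappa$. Indeed, $\tau_K\le\sqrt2$ if $p\le K$, while $j_t^{1/2}\alpha_t\le C$ if $p>K$. Thus $\|y_t\|\le\alpha_t$ implies $\|y_{t+1}\|\le K^{-s}\log n+C\eta\alpha_t$. This is at most $\alpha_{t+1}$ for large $n$, because $\alpha_t\le2^s\alpha_{t+1}$. As $s>1$, we conclude that $\|y_T\|=o(n^{-1/2})$.

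The difference $w_t=z_t-y_t$ satisfies $w_0=0$ and
$$w_{t+1}=\mathcal L\varepsilon-(A_t+A_t')w_t-Q_t(w_t,w_t), \tag{A.4}$$
where $A_t'w=Q_t(y_t,w)+Q_t(w,y_t)$. We also have
$$\sum_{t':\,j_{t'}=j_t}\|A_{t'}'\|^2\le C\eta^2. \tag{A.5}$$
For $p>K$ this sum has one term. For $p\le K$ the bound follows from $\sum_t\alpha_t^2\le C\kappa^2$.

*Step 2: the quadratic term.* Take $a$ and $v$ as above. For each of the $d$ columns of $\delta$, the bilinear form $\langle v,[\delta e]\rangle_m$ has matrix $m^{-1}\sum_iv_i\phi(U_i)X_i^\top$. By Lemma 1(b), its squared Frobenius norm is at most
$$Cm^{-2}(n/K+p)\sum_iv_i^2|\phi(U_i)|^2\le C\tau_K^2.$$
So the form $\langle a,Q_t(\cdot,\cdot)\rangle$ on $\mathcal H\times\mathcal H$ has squared Hilbert–Schmidt norm at most $C\tau_K^2/\lambda$.

If $p\le K$, let $P_t$ be the projection onto the $\delta$ component. If $p>K$, let it be the projection onto $\{(0,0,e):e\in\mathcal S_{j_t}^d\}$. Let $(f_l)$ be an orthonormal basis of its range. Put $G_{tl}=Q_t(f_l,\cdot)$ in the first case and $G_{tl}=Q_t(\cdot,f_l)$ in the second. With $N_t=1+\mathrm{rank}\,P_t$, and using $K^2\le n$,
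$$Q_t(z,z)=\sum_l\langle f_l,z\rangle G_{tl}z,\qquad\Big\|\sum_lG_{tl}G_{tl}^\top\Big\|\le\frac{C\tau_K^2}{\lambda},\qquad N_t\tau_K^2\le\frac{Cpj_t}K. \tag{A.6}$$

*Step 3: seminorms adapted to the recursion.* We use Lyapunov equations of the kind familiar for bilinear systems (see Benner and Damm, 2011). For $H\succeq0$, let
$$\Phi_t(H)=\eta^{-2}\Big(A_t^\top HA_t+\sum_{t':\,j_{t'}=j_t}A_{t'}'^\top HA_{t'}'\Big)+\frac{\lambda}{\tau_K^2}\sum_lG_{tl}^\top HG_{tl}.$$
By (A.5) and (A.6), $\mathrm{tr}\,\Phi_t(H)\le C_2\,\mathrm{tr}\,H$. We solve
$$H_t=M^\top M+P_t/N_t+\Phi_t(H_{t+1})/(2C_2).$$
If $p>K$, we do so backwards from $H_T=M^\top M$. If $p\le K$, the equation does not depend on $t$, and we take the constant solution given by its Neumann series. In both cases $\mathrm{tr}\,H_t\le4$ and $H_T\succeq M^\top M$.

Put $\|z\|_t^2=\langle z,H_tz\rangle$ and $\pi_t=(j_t/K)^{1/2}$, with $\pi_T=1$. The equation for $H_t$, the Cauchy–Schwarz inequality and (A.6) give
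$$\|(A_t+A_t')z\|_{t+1}\le C\eta\|z\|_t,$$
$$\|Q_t(z,z)\|_{t+1}\le\|P_tz\|\Big(\sum_l\|G_{tl}z\|_{t+1}^2\Big)^{1/2}\le C(p/\lambda)^{1/2}\pi_t\|z\|_t^2.$$

*Step 4: conclusion.* By (A.3), $S=\max_t\pi_t\|\mathcal L\varepsilon\|_t$ is $O_p(n^{-1/2})$. Indeed, either there is only one seminorm, or $\sum_t\pi_t^2\le3$. With $u_t=\pi_t\|w_t\|_t$, equation (A.4) gives
$$\pi_{t+1}\|w_{t+1}-\mathcal L\varepsilon\|_{t+1}\le C\{\eta+(p/\lambda)^{1/2}u_t\}u_t .$$
By (1.2), $\eta+(p/\lambda)^{1/2}S=o_p(1)$. Induction shows that, with high probability, $u_t\le2S$ for all $t$. Hence $|M(w_T-\mathcal L\varepsilon)|=o_p(n^{-1/2})$. Together with Step 1, this proves the lemma. □

**Proof of Theorem 2.** First fix one assignment of the folds. Let $z^{(i)}=x_T^{(i)}-x^*$, and let a bar denote the average over $i=1,2$. We use Lemma 2 repeatedly in the following form: an $\mathcal F$-measurable linear map of Hilbert–Schmidt norm $O_p(c_n)$ has value $O_p(c_nn^{-1/2})$ at $z^{(i)}$. The map may depend on the other fold's estimate.

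*Step 1: the matrices $\hat G$ and $\hat\Gamma$.* Replacing $(\hat B^{(i)},\hat\gamma^{(i)})$ by $(\hat B^{(i)}\Omega,\Omega^{-1}\hat\gamma^{(i)})$ leaves (3.4) unchanged. Make this replacement, and now write $\delta,e$ for $\delta\Omega,\Omega^{-1}e$. Then
$$\hat B^{(i)}=B_0+\delta^{(i)},\qquad\hat\gamma^{(i)}=\text{constant}+\gamma_0+e^{(i)}+\varrho,$$
where $\varrho=\Omega^{-1}(S_Kh^*-h^*)$ has empirical norm $O_p(K^{-s})=o_p(n^{-1/2})$.

Let $D^*$ be $D$ with $(B^*,\gamma^*)$ in place of $(\tilde B,\tilde\gamma)$. By (A.2), $\|D^*-D\|\le C\eta$. Also $D^*z=\text{constant}+\delta\gamma_0+B_0e$, so $|\delta\Lambda^{1/2}|\le C\|z\|$. For the columns $\delta_k$ and any nonrandom unit vector $a$, it follows that
$$a^\top\delta_k=O_p\{(n\lambda_k)^{-1/2}\},\quad|\delta_k|=O_p\{(p/(n\lambda_k))^{1/2}\},\quad\delta_k^{(1)\top}\delta_l^{(2)}=O_p\{\sqrt p/(n\nu_k\nu_l)\}.$$
Thus $F=\hat G-I$ satisfies
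$$F_{kl}=b_k^\top\bar\delta_l+b_l^\top\bar\delta_k+o_p[\{n(\lambda_k\vee\lambda_l)\}^{-1/2}]. \tag{A.7}$$

To expand $\hat\Gamma$ we use three facts.

- By orthogonality, $\widehat{\rm cov}(\Pi g_k,\Pi g_l)=\mathbb P(g_kg_l)+O_p(J_1^{-2s}+n^{-1})$.
- The functional $e\mapsto\widehat{\rm cov}(\Pi g_k,e_l)-E(g_ke_l)$ has norm $O_p\{J_1^{-s}+\nu_k(K/n)^{1/2}\}=o_p(\nu_k)$. The second term comes from summing variances over the basis $\phi$.
- By Lemma 1(d), the map $e\mapsto\Pi e$ into $L^2(\mathbb P)$ has Hilbert–Schmidt norm at most $CJ_1^{1/2}$. Two uses of Lemma 2 give $\widehat{\rm cov}(\Pi e^{(1)},\Pi e^{(2)})=O_p(J_1^{1/2}/n)$.

Bounding the terms with $\varrho$ by the Cauchy–Schwarz inequality, we find that $H=\hat\Gamma-\Lambda$ satisfies
$$H_{kl}=(\mathbb P-E)(g_kg_l)+E(g_k\bar e_l+g_l\bar e_k)+o_p[\{(\lambda_k\vee\lambda_l)/n\}^{1/2}]+O_p(n^{-4s/(4s+1)}). \tag{A.8}$$
For $k\ne l$, condition (1.3) absorbs the last term into the preceding one. For $k=l$, condition (1.2) gives $H_{kk}=o_p(\lambda_k)$. Hence $F$ and $\tilde H=\Lambda^{-1/2}H\Lambda^{-1/2}$ are $o_p(1)$, and
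$$|F_{kl}|+|\tilde H_{kl}|=O_p[\{n(\lambda_k\wedge\lambda_l)\}^{-1/2}]\qquad(k\ne l). \tag{A.9}$$

*Step 2: the eigenvectors.* Fix $k$, and put $t_n=(n\lambda_k)^{-1/2}$ and $v=\hat v_k$. Let $\hat\nu^2$ be the corresponding eigenvalue. The minimax characterization of eigenvalues gives $\hat\nu/\nu_k\to1$ in probability. Put $u=\Lambda^{1/2}\hat Gv/\hat\nu$. Then
$$\hat\nu u=\Lambda^{1/2}(I+F)v,\qquad\hat\nu v=\Lambda^{1/2}(I+\tilde H)u,$$
and $v^\top(I+F)v=u^\top(I+\tilde H)u=1$. Solving the two equations in row $l\ne k$ gives
$$v_l=\frac{\lambda_l(Fv)_l+\hat\nu\nu_l(\tilde Hu)_l}{\hat\nu^2-\lambda_l},\qquad u_l=\frac{\lambda_l(\tilde Hu)_l+\hat\nu\nu_l(Fv)_l}{\hat\nu^2-\lambda_l}.$$

By (C.4), the coefficients of $(Fv)_l$ and $(\tilde Hu)_l$ are $O_p\{1\wedge(\nu_l/\nu_k)\}$. By (A.9), the sum $\sum_{l\ne k}(|u_l|+|v_l|)$ is at most $O_p(t_n)$ plus $o_p(1)$ times itself. It is therefore $O_p(t_n)$. The normalizations and row $k$ show that $u_k,v_k\to1$ in probability, after a choice of sign. Consequently,
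$$v_l=\frac{\lambda_lF_{lk}+H_{lk}}{\lambda_k-\lambda_l}+o_p(t_n)\quad(l\ne k),\qquad v_k=1-\tfrac12F_{kk}+o_p(t_n).$$

In particular $|\hat b_k-b_k|=o_p(1)$, so the signs of the three versions can be matched. Moreover, $a_k^\top\hat b_k=a_k^\top B_0v+a_k^\top\bar\delta_k+o_p(t_n)$. Inserting (A.7) and (A.8), we obtain, up to $o_p(t_n)$,
$$a_k^\top(\hat b_k-b_k)=a_k^\top(I-B_0B_0^\top)\bar\delta_k+\sum_{l\ne k}\frac{a_k^\top b_l}{\lambda_k-\lambda_l}\big\{\lambda_kb_l^\top\bar\delta_k+\lambda_lb_k^\top\bar\delta_l+E(g_k\bar e_l+g_l\bar e_k)+\mathbb P(g_kg_l)\big\}.$$
Multiplied by $\nu_k$, the right side equals $E\{(\nu_kg_kR_ka_k+q_kb_k)^\top D^*\bar z\}+\mathbb P(g_kq_k)$.

*Step 3: the linear part.* For each fold, $\hat\beta-\beta_0=D^*z+\delta e+\hat B\varrho$. We have $a_0^\top\delta=o_p(1)$ and $\mathbb Pe=O_p(n^{-1/2})$. The functional $z\mapsto(\mathbb P-E)(a_0^\top D^*z)$ has squared norm $O_p\{(K+\lambda^{-1})/n\}=o_p(1)$. Hence
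$$a_0^\top(\hat\theta-\theta_0)=E(a_0^\top D^*\bar z)+\mathbb P(a_0^\top B_0\gamma_0)+o_p(n^{-1/2}).$$
Add the expansions of Step 2, replace $D^*$ by $D$, and apply Lemma 2. The expression in braces on the left of (3.5) becomes
$$\tfrac12\sum_{i=1}^2E(\ell^\top D\mathcal L^{(i)}\varepsilon^{(i)})+\mathbb P\chi+o_p(n^{-1/2}). \tag{A.10}$$

*Step 4: the influence function.* Let $\zeta_1,\zeta_2\in D\mathcal H$ represent the functional $\xi\mapsto E(\ell^\top\xi)$ in the inner products $\langle[\xi],[\xi']\rangle_m$ and $E(\xi^\top W\xi')$, respectively. The normal equations give $E(\ell^\top D\mathcal L\varepsilon)=\langle[\zeta_1],\varepsilon\rangle_m$. By Lemma 1(a), $\|[\zeta_1-\zeta_2]\|_m=o_p(1)$.

For a unit vector $z$, the function $D^*z$ differs from an element of $\mathcal T_K$ by $B_0B_0^\top\delta(\gamma_0-S_K\gamma_0)$. This has norm at most $C\lambda^{-1/2}K^{-s}\to0$. So every unit vector of $D\mathcal H$ is within $o(1)$ of $\mathcal T_K$. The two spaces have the same finite dimension, so their orthogonal projections in the second inner product differ by $o(1)$ in operator norm.

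Now $\zeta_2$ and $\zeta$ are these projections of $W^{-1}\ell$. Hence $\|\zeta_2-\zeta\|\to0$, and Markov's inequality gives $\|[\zeta_1-\zeta]\|_m=o_p(1)$. By (C.3),
$$E(\ell^\top D\mathcal L\varepsilon)=\langle[\zeta],\varepsilon\rangle_m+o_p(n^{-1/2}).$$
Averaging (A.10) over the three assignments proves (3.5).

Since $\|\zeta\|\le C$, we have $\sup|\zeta|^2\le C(K+\lambda^{-1})$. The summands in (3.5) are centered, with variance $V$ and fourth moment $O(K+\lambda^{-1})=o(n)$. Lyapunov's theorem gives the normal limit.

Finally, $E(\zeta^\top W\zeta)$ is the supremum in (2.2) taken over $\mathcal T_K$. This gives $V\le V_{\rm eff}$ under constant variance. For a fixed law, $\bigcup_K\mathcal T_K$ is dense in $\mathcal T$, so $V\to V_{\rm eff}$. In general, $\ell$ belongs to $\mathcal T$ and lies within $C\lambda^{-1/2}K^{-s}$ of $\mathcal T_K$. This proves the claim for $W\equiv I$. It also gives $V\ge cE|\ell|^2-o(1)$, from which the sufficient conditions for $\liminf V>0$ follow. □

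**Proof of Corollary 1.** Let $C_m$ be the sample covariance of $\Lambda^{-1/2}\gamma_0(U_i)$ on fold 1. Since $E(g_k^2g_l^2)\le C(\lambda_k\wedge\lambda_l)$, we have $\Lambda^{1/2}(C_m-I)=O_p(n^{-1/2})$. Multiplying by $(C_m^{1/2}+I)^{-1}$ gives $\Lambda^{1/2}(C_m^{1/2}-I)=O_p(n^{-1/2})$.

The matrix of centered columns $m^{-1/2}\tilde\beta(U_i)$ is therefore within $O_p(\kappa)=o_p(\nu_d)$ of $B_0\Lambda^{1/2}N$. Here $N$ has orthonormal rows, and its $k$th row is within $o_p(1)$ of $m^{-1/2}(g_k(U_i)/\nu_k)_i$. By the Weyl and Wedin perturbation bounds, $\check\lambda_k/\lambda_k-1$, $|\check b_k-b_k|$ and the empirical norm of $\check g_k/\check\lambda_k^{1/2}-g_k/\nu_k$ are all $o_p(1)$. By (A.1), so are $\sup|\tilde\beta-\beta_0|$ and $\sup|\check g_k-g_k|$.

Expressed in the functions $g_l/\nu_l$, both $\ell$ and $q_k$ have coefficients that are Lipschitz in $(b_l,\log\lambda_l)$, by (C.4). Hence $\check\ell-\ell$ and $\check\chi-\chi$ have empirical norm $o_p(1)$. Summing variances over an orthonormal basis shows that $x\mapsto(\mathbb P_m-E)(\ell^\top Dx)$ has squared norm $O_p\{(K+\lambda^{-1})/n\}$. Lemma 1 and Step 4 above then give $\|\check\zeta-\zeta\|=o_p(1)$.

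With high probability, matching signs to $\hat b_k$ is the same as matching them to $b_k$. We may thus treat $\check\zeta$ as independent of fold 2. Given folds 0 and 1, the mean square of $X^\top\check\zeta\,(Y-X^\top\tilde\beta)-X^\top\zeta\,\varepsilon$ is at most
$$C\|\check\zeta-\zeta\|^2+C\|\check\zeta\|^2\sup|\tilde\beta-\beta_0|^2=o_p(1).$$
The fourth moment bounds in Step 4 and Chebyshev's inequality complete the proof. □

**Proof of Theorem 3.** Sufficiency follows from Theorem 2 with $T_n=|\hat b_{k1}|$.

For necessity, suppose that efficient statistics exist. Their convergence is then uniform over $\mathcal G_{n,k}$. So under any prior that gives $\mathcal G_{n,k}$ probability tending to one, the standardized error is asymptotically $N(0,1)$ and independent of the parameter. We drop the stars and put $\lambda=\lambda_d^*$. Under all priors below, the actual eigenvalues are $\lambda_l^*\{1+o_p(1)\}$.

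Let $\mathcal J$ be the sum of the two Kullback–Leibler divergences between two laws. It does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence (Posner, 1975). Therefore, if a statistic has limits $N(0,v)$ and $N(\mu,v)$ under two mixtures, then
$$\liminf\mathcal J\ge\mu^2/v. \tag{A.11}$$

Given the design, our mixtures are normal with means $m_i$ and covariances $\Sigma_i=I+ZC_iZ^\top$, $i=0,1$. With $M_i=Z^\top\Sigma_i^{-1}Z$, their conditional divergence is at most
$$|m_1-m_0|^2+\tfrac12\mathrm{tr}\{M_0(C_1-C_0)M_1(C_1-C_0)\}. \tag{A.12}$$
This bound is increasing in $Z^\top Z$, since $M_i=\{(Z^\top Z)^{-1}+C_i\}^{-1}$ in the invertible case. In Cases 2 and 3, $Z$ has $o(\sqrt n)$ columns of the form $(c_j(U_i)X_{il})_i$, where $c_j(u)=\sqrt2\cos(\pi ju)$. Then $E|Z^\top Z/n-I|^2\to0$. We may thus condition on $Z^\top Z\preceq\{1+o(1)\}nI$ without changing any limit law.

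A combination $\xi$ of $c_1,\dots,c_q$ satisfies $\|\xi-S_j\xi\|\le C(q/j)^s\|\xi\|$. This will ensure membership in $\mathcal B$. Passing to a subsequence, one of three cases occurs.

*Case 1 ($n\lambda\le Cp$).* Take $k=d$, a large constant $\omega\ge2$, and $q=\lfloor n\lambda/(2\omega)\rfloor$. Then $q\to\infty$ and $q\le p-d$. Let
$$\beta_0=\sum_{l<d}\nu_lc_l\mathbf e_{p+1-l}+c_d\,(x,\xi^\top,0,\dots,0)^\top,\qquad\xi\sim N(0,tI_q),\quad t=y^2/q.$$
The first prior has $x=y=(\lambda/2)^{1/2}$. The second increases $x$ by $n^{-1/2}$ and decreases $y$ by $\alpha n^{-1/2}$, where $\alpha=1+\omega/2$.

Under both priors, $nt\to\omega$ and $\sqrt n(|\xi|-y)\overset D\to N(0,\omega/2)$. Also $b_{d1}=x(x^2+|\xi|^2)^{-1/2}$ and $\lambda v_d(\mathbf e_1)\to1/2$. So $2(n\lambda)^{1/2}(T_n-2^{-1/2})$ has limits $N(0,1+\alpha)$ and $N(1+\alpha,1+\alpha)$. By (A.11), $\liminf\mathcal J\ge1+\alpha$.

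On the other hand, the first term of (A.12) has mean one. Let $t_0>t_1$ be the two values of $t$, and let $\mu_1,\dots,\mu_q$ be the eigenvalues of $Z^\top Z$. Their average has mean $n$. The second term of (A.12) is at most
$$\tfrac12(t_0/t_1-1)^2\sum_jf(t_1\mu_j),\qquad f(z)=z^2/(1+z)^2.$$
The function equal to $z/4$ on $[0,1]$ and to $f$ on $[1,\infty)$ is a concave majorant of $f$. Since $q(t_0/t_1-1)^2\to4\alpha^2/\omega$, Jensen's inequality gives
$$\limsup\mathcal J\le1+\frac{2\alpha^2\omega}{(1+\omega)^2}=1+\alpha\,\frac{\omega(2+\omega)}{(1+\omega)^2}<1+\alpha,$$
a contradiction.

*Case 2 ($\lambda\le Cn^{-2s/(2s+1)}$).* Take $k=d$ and $q=\lceil n\lambda/\omega\rceil$. The constant $\omega$ is chosen so large that $q^{2s}\lambda$ is small. Then $q\to\infty$ and $q=o(\sqrt n)$. Let
$$\beta_0=\sum_{l<d}\nu_lc_l\mathbf e_{l+2}+(\mathbf e_1\cos\vartheta+\mathbf e_2\sin\vartheta)\sum_{j=1}^q\xi_jc_{d+j},\qquad\xi\sim N\{0,(\lambda/q)I_q\}.$$
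Use $\vartheta_0=\pi/4$ and $\vartheta_1=\pi/4+(n\lambda)^{-1/2}$. The target $\cos\vartheta$ moves by one asymptotic standard deviation, so (A.11) gives $\liminf\mathcal J\ge1$.

With $Z^\top Z$ replaced by $\{1+o(1)\}nI$, formula (A.12) splits into $q$ blocks of size two. It gives
$$\mathcal J\le\{1+o(1)\}\,q\,\frac{\omega^2}{1+\omega}\sin^2(\vartheta_1-\vartheta_0)\to\frac{\omega}{1+\omega}<1,$$
a contradiction.

*Case 3 ($d\ge2$, $\lambda_{d-1}\le Cn^{-(4s-1)/(4s+1)}$ and $\lambda\ge n^{-2s/(2s+1)}$).* Take $k=d-1$. The first prior is a point mass at $\sum_l\nu_lc_lb_l$, where
$$b_{d-1}=(\mathbf e_1+\mathbf e_2)/\sqrt2,\qquad b_d=(\mathbf e_1-\mathbf e_2)/\sqrt2,\qquad b_l=\mathbf e_{l+2}\quad(l<d-1).$$
For a small constant $h>0$, put $A=h(\lambda_k/n)^{1/2}$ and $q=\lfloor cA^{-1/(2s)}\rfloor$, with $c$ small and independent of $h$. The second prior adds $\mathbf e_1\sum_{j\le q}\xi_jc_{d+j}$, where $\xi\sim N\{0,(A/q)I_q\}$.

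We have $h/n\le A\le Chn^{-4s/(4s+1)}=o(\lambda)$. Hence $q\to\infty$ and $q=o(\sqrt n)$. The covariance of $\beta_0(U)$ changes by $|\xi|^2\mathbf e_1\mathbf e_1^\top$, and $|\xi|^2/A\to1$ in probability. So $b_{k1}$ changes by
$$\{1+o_p(1)\}\frac{A}{2\sqrt2\,(\lambda_k-\lambda_d)}.$$

By (A.1), $\sup|g_k|\to0$, so the last term of (3.6) is negligible. Thus $v_k(\mathbf e_1)$ is asymptotically the same under both priors, and is of order $1/\lambda_k$. Along a further subsequence, (A.11) gives $\liminf\mathcal J\ge c'h^2$, with $c'>0$ independent of $h$. But (A.12) gives
$$\mathcal J\le Cn^2A^2/q\le Ch^{2+1/(2s)},$$
a contradiction for small $h$. □
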